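\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\w{\mathbf{w}}
\def\g{\mathbf{g}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\bE{\mathbf{E}}
\def\G{\mathbf{G}} \def\I{\mathbf{I}} \def\bL{\mathbf{L}} \def\M{\mathbf{M}}
\def\bP{\mathbf{P}} \def\bS{\mathbf{S}} \def\X{\mathbf{X}} \def\Y{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}

\title{Short Proofs of the Upper Bounds for\\ Distributed Stochastic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two upper bounds of Garber, Shamir and Srebro for estimating a leading principal component from $m$ machines with $n$ i.i.d.\ samples each. For their one-round estimator, we average the local eigenvector equations instead of solving them. This needs no perturbation expansion and no argument that the signs are fixed correctly. It also removes $m$ and the dimension from the logarithms, so the expected error matches their lower bound up to a constant. For their multi-round bound, we run the Lanczos method on one fixed symmetric matrix, a truncated Neumann series for a shifted inverse. This simplified form of their algorithm meets their bound with no search for a shift and no analysis of inexact iterations.
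\end{abstract}

\section{Introduction}

The basic task of Principal Component Analysis (PCA) is to find the direction in which a distribution $\mathcal{D}$ over $\reals^d$ has the largest second moment:
\begin{equation}\label{eq:pca}
\max_{\|\w\|=1}\ \w^\top\,\E_{\x\sim\mathcal{D}}[\x\x^\top]\,\w .
\end{equation}
When the sample is spread over $m$ machines holding $n$ points each, the aim is to solve \eqref{eq:pca} about as accurately as the pooled sample allows, with little communication. Garber, Shamir and Srebro \cite{GSS} proved two main upper bounds for this problem, and we reprove both.

The first bound \cite[Theorem 4]{GSS} concerns a single round. The machines report their leading eigenvectors, which are flipped to agree with that of machine 1 and then averaged. The error is of order $1/(mn)+1/n^2$, up to logarithms and the dependence on the eigengap. The proofs known to us \cite{GSS,CBD} first show that every local covariance matrix is close to the population one, then expand every local eigenvector, and finally compare the computed alignment with an ideal one. We avoid these three steps. The estimator is an average, so its residual in the population eigenvector equation is the average of the local residuals, and these are known exactly. About the signs we use only that every flipped vector lies within a right angle of the first.

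The second bound \cite[Theorem 6]{GSS} allows many rounds. It recovers the leading eigenvector of the pooled sample with $\tilde O(1+\delta^{-1/2}n^{-1/4})$ distributed matrix-vector products, where $\delta$ is the eigengap and the data lie in the unit ball. The original argument uses the Shift-and-Invert reduction of \cite{GH}. It searches for a shift within $O(\delta)$ of the top eigenvalue, and runs inexact power iterations whose linear systems are solved by an accelerated method. We move the acceleration to the outer loop. A coarse shift that machine 1 computes alone, as in \cite{CLLY}, is then good enough, and the shifted inverse is a geometric series. A truncation of this series is itself a symmetric matrix, so the textbook analysis of the exact Lanczos method applies to it.

Our one-round theorem is about the very estimator of \cite{GSS}. Our multi-round theorem gives their guarantee, in their model, for a simplified algorithm. Appendix~\ref{app:orig} treats their unmodified algorithm; nothing else depends on that appendix.

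\section{Preliminaries}

\subsection{Notation and problem setting}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $d\ge2$. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order, the eigengap is $\lambda_1-\lambda_2$, and eigenvectors have unit length. For a unit vector $\bv$ and $\z\ne0$ we write $\sin(\z,\bv)=\|(\I-\bv\bv^\top)\z\|/\|\z\|$. For unit $\z$ this equals $\sqrt{1-(\z^\top\bv)^2}=\|\z\z^\top-\bv\bv^\top\|$, so it obeys the triangle inequality.

The $mn$ samples are i.i.d.\ from $\mathcal{D}$ and satisfy $\|\x\|^2\le b$. The matrix $\X=\E[\x\x^\top]$ has eigengap $\delta>0$ and leading eigenvector $\bv_1$. The average of $\x\x^\top$ over the points of machine $i$ is $\hat\X_i$. The pooled matrix $\hat\X=\frac1m\sum_i\hat\X_i$ has top eigenvalue $\hat\lambda_1$, leading eigenvector $\hat\bv_1$ and eigengap $\hat\delta$. In a \emph{distributed matrix-vector product}, machine 1 broadcasts $\z$, receives the vectors $\hat\X_i\z$, and so learns $\hat\X\z$. As in \cite{GSS}, local computation is exact and free.

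\subsubsection{Standard tools}

We use Weyl's inequality, $|\lambda_j(\A+\bE)-\lambda_j(\A)|\le\|\bE\|$ for symmetric $\A,\bE$. In place of the matrix Hoeffding inequality used in \cite{GSS}, we use the one for vectors.

\begin{theorem}[Vector Hoeffding; {\cite[Theorem 3.5]{Pinelis}}]\label{thm:hoeffding}
If $\z_1,\dots,\z_N$ are independent mean-zero vectors in a Euclidean space and $\|\z_j\|\le c$, then $\Pr(\|\frac1N\sum_j\z_j\|\ge t)\le2\exp(-Nt^2/(2c^2))$ for all $t>0$.
\end{theorem}

The Frobenius norm is Euclidean and dominates the spectral norm, and $\|\x\x^\top-\X\|_F^2\le\|\x\|^4+\|\X\|_F^2\le2b^2$. Hence the average $\Y$ of $\x\x^\top$ over $N$ samples satisfies
\begin{equation}\label{eq:conc}
\Pr(\|\Y-\X\|\ge t)\le2\exp\left(-\frac{Nt^2}{4b^2}\right).
\end{equation}

\subsection{Informal statement of main results and previous proofs}

Table~\ref{table:steps} lists the steps of the original proofs and what replaces them.

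\begin{table}[h]\renewcommand{\arraystretch}{1.25}
\centering\footnotesize
\begin{tabular}{|l|l|l|}\hline
Bound & Step in \cite{GSS} & This paper\\\hline
One round & Differentiate eigenvectors and pseudo-inverses & Average the identity \eqref{eq:identity}\\
 & Show that all $m$ matrices are close to $\X$ & Control machine 1 and a mean square\\
 & Show that all $m$ signs are correct & $\pi/6+\pi/2=2\pi/3$\\\hline
Many rounds & Search for a shift & One fixed shift\\
 & Accelerated solver for each linear system & A geometric series\\
 & Inexact power iterations (from \cite{GH}) & Exact Lanczos on one matrix\\\hline
\end{tabular}
\caption{Comparison of the proofs.}\label{table:steps}
\end{table}

\subsubsection{Main results}

\paragraph{A single round.} Theorem 4 of \cite{GSS} states that, with probability at least $1-p$, the sign-fixed average $\w$ satisfies
\begin{equation}\label{eq:old1}
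1-(\bv_1^\top\w)^2=O\left(\frac{b^2\ln(dm/p)}{\delta^2mn}+\frac{b^4\ln^2(dm/p)}{\delta^4n^2}\right).
\end{equation}
Theorem~\ref{thm:one} proves this with $\ln(9/p)$ in place of $\ln(dm/p)$. Since $\ln(9/p)\le4\ln(dm/p)$, it implies \eqref{eq:old1}.

\paragraph{Many rounds.} Let $b=1$, $\Lambda=\ln(d/(p\epsilon^2))$ and $\rho=1+\sqrt{\ln(d/p)}/(\delta\sqrt n)$. Theorem 6 of \cite{GSS} states that if $mn=\Omega(\delta^{-2}\ln(d/p))$, then
\begin{equation}\label{eq:old2}
O\left(\sqrt\rho\,\left[\Lambda\ln(\rho/\delta)+\Lambda^2\ln(2/\delta)\right]\right)
\end{equation}
distributed products yield a unit vector $\w$ with $(\w^\top\hat\bv_1)^2\ge1-\epsilon$, with probability at least $1-p$.\footnote{The printed bound omits the $1$ in $\rho$ and has $\ln(1/\delta)$ for $\ln(2/\delta)$. We read it as in \eqref{eq:old2}, since otherwise it vanishes as $n\to\infty$. The $1$ is present in the proof in \cite{GSS}.} Theorem~\ref{thm:multi} achieves this with $O(\sqrt\rho\,\Lambda\ln(2\rho/\epsilon))$ products. This is within \eqref{eq:old2}, because $\ln(2\rho/\epsilon)\le\ln\rho+\Lambda$ and $\delta\le1$.

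\subsubsection{Previous proofs}

\paragraph{Expansions of eigenvectors.} El Karoui and d'Aspremont \cite{EKA} observed that averaging cancels the first-order error of perturbed eigenvectors. They expand an explicit formula of Kato \cite{Kato}. Substituting their expansion for the calculus in \cite{GSS} is the shortest route to \eqref{eq:old1} that we know from the literature, and it leaves the second and third steps of Table~\ref{table:steps} in place. Fan et al.\ \cite{FWWZ} expand spectral projectors in order to analyze a different estimator. Charisopoulos, Benson and Damle \cite{CBD} extend sign fixing to subspaces. Their deterministic theorem is the closest precursor of our Lemma~\ref{lem:det}; it assumes $\|\hat\X_i-\X\|<\delta/8$ for every $i$. Our identity \eqref{eq:identity} is classical: it is the equation that Kato's formula solves. Solving it requires a small perturbation, whereas averaging it does not.

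\paragraph{Shifted inverses.} Preconditioning with the data of one machine is due to \cite{SSZ,ZX}. The closest algorithm to ours is that of Chen et al.\ \cite{CLLY}, who use essentially the same shift and inner iteration inside an inexact power method. Their contraction factor is of order $\|\hat\X-\hat\X_1\|/\hat\delta$, which is useful when one machine already resolves the gap. One could accelerate that method with the noisy momentum analysis of \cite{AEM}, but this requires tracking the errors and choosing a parameter between the top two eigenvalues. The Lanczos method on a shifted inverse \cite{ER} and truncated Neumann series as approximate inverses \cite{DGR} are old ideas. What we add is that together they give \eqref{eq:old2} with no errors to track.

\section{A Single Communication Round via Averaged Residuals}\label{sec:one}

Let $\tilde\w_i$ be any leading eigenvector of $\hat\X_i$. With the convention $\sign(0)=1$, the estimator is
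\[
\hat\w_i=\sign(\tilde\w_i^\top\tilde\w_1)\,\tilde\w_i,\qquad
\bar\w=\frac1m\sum_{i=1}^m\hat\w_i,\qquad \w=\frac{\bar\w}{\|\bar\w\|}.
\]
It is always defined, since $\bar\w^\top\tilde\w_1\ge1/m$.

\begin{theorem}\label{thm:one}
Fix $p\in(0,1)$ and let $\eta=\sqrt{8b^2\ln(9/p)/(\delta^2n)}$. With probability at least $1-p$ we have $\sin(\w,\bv_1)\le2\eta/\sqrt m+64\eta^2$, and therefore
\[
1-(\bv_1^\top\w)^2=O\left(\frac{b^2\ln(9/p)}{\delta^2mn}+\frac{b^4\ln^2(9/p)}{\delta^4n^2}\right).
\]
\end{theorem}

The first lemma holds for perturbations of any size. Its part (a) is a form of the Davis--Kahan theorem \cite{DK}.

\begin{lemma}\label{lem:res}
Let $\A$ be symmetric with eigengap $\gamma>0$ and leading eigenvector $\bv$, and let $\bP=\I-\bv\bv^\top$. For $i=1,\dots,m$, let $\bE_i$ be symmetric and let $\bu_i$ be any leading eigenvector of $\A+\bE_i$. With bars denoting averages over $i$,
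\[
\text{(a)}\quad\gamma\|\bP\bu_i\|\le2\|\bE_i\|,\qquad\qquad
\text{(b)}\quad\gamma\|\bP\bar\bu\|\le\|\bar\bE\|+\frac2m\sum_{i=1}^m\|\bE_i\|\,\|\bu_i-\bv\|.
\]
\end{lemma}

\begin{proof}
The matrix $\bL=\lambda_1(\A)\I-\A$ satisfies $\bP\bL=\bL$, and $\gamma\|\bP\z\|\le\|\bL\z\|$ for all $\z$. Let $t_i=\lambda_1(\A+\bE_i)-\lambda_1(\A)$, so that $|t_i|\le\|\bE_i\|$. The eigenvector equation for $\bu_i$ reads $\bL\bu_i=(\bE_i-t_i\I)\bu_i$, which gives (a). Multiplying it by $\bP$ and using $\bP\bv=0$ gives
\begin{equation}\label{eq:identity}
\bL\bu_i=\bP\bE_i\bv+\bP(\bE_i-t_i\I)(\bu_i-\bv).
\end{equation}
Averaging over $i$ and taking norms gives (b).
\end{proof}

For the rest of this section we take $\A=\X$, $\bE_i=\hat\X_i-\X$ and $\bu_i=\hat\w_i$.

\begin{lemma}\label{lem:det}
For any $\eta>0$, if $\|\bE_1\|^2$ and $\frac1m\sum_i\|\bE_i\|^2$ are both at most $\eta^2\delta^2$, then
\[
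\sin(\w,\bv_1)\le2\|\hat\X-\X\|/\delta+64\eta^2 .
\]
\end{lemma}

\begin{proof}
The claim is trivial unless $\eta<1/8$. Orient $\bv_1$ so that $\bv_1^\top\hat\w_1\ge0$, and let $\theta_i\in[0,\pi]$ be the angle between $\hat\w_i$ and $\bv_1$. By Lemma~\ref{lem:res}(a), $\sin\theta_i\le2\|\bE_i\|/\delta$, and in particular $\theta_1\le\pi/6$. Since $\hat\w_i^\top\hat\w_1\ge0$, we get $\theta_i\le\pi/6+\pi/2=2\pi/3$. Hence
\[
\|\hat\w_i-\bv_1\|=\frac{\sin\theta_i}{\cos(\theta_i/2)}\le2\sin\theta_i\le\frac{4\|\bE_i\|}{\delta}.
\]
Averaging this gives $\|\bar\w\|\ge1-4\eta\ge1/2$. Inserting it into Lemma~\ref{lem:res}(b) gives $\|\bP\bar\w\|\le\|\hat\X-\X\|/\delta+8\eta^2$. The claim follows, as $\sin(\w,\bv_1)=\|\bP\bar\w\|/\|\bar\w\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $Z_0=mn\|\hat\X-\X\|^2/(8b^2)$, and $Z_i=n\|\bE_i\|^2/(8b^2)$ for $i=1,\dots,m$. By \eqref{eq:conc}, each of these satisfies $\Pr(Z\ge t)\le2e^{-2t}$, and hence $\E e^{Z}\le1+\int_0^\infty2e^{-t}dt=3$. By convexity, $\bar Z=\frac1m\sum_{i=1}^mZ_i$ also satisfies $\E e^{\bar Z}\le3$. By Markov's inequality, $Z_0$, $Z_1$ and $\bar Z$ are all at most $\ln(9/p)$ with probability at least $1-p$. On this event $\|\hat\X-\X\|\le\eta\delta/\sqrt m$, and Lemma~\ref{lem:det} applies.
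\end{proof}

\paragraph{Remark:} Integrating over $p$ gives $\E[1-(\bv_1^\top\w)^2]=O(b^2/(\delta^2mn)+b^4/(\delta^4n^2))$. This matches, up to a constant, the lower bound of \cite[Theorem 5]{GSS}, which is stated for $b=O(1)$ and $n$ large compared with $\delta^{-2}$.

\section{A Multi-round Algorithm based on a Single Shifted Inverse}\label{sec:multi}

As in \cite{GSS}, we rescale the data so that $b=1$.

\subsection{The algorithm}

Machine 1 runs Algorithm~\ref{alg:main}. It never forms the matrix $\bS$. To compute $\bS\y$, it sets $\z\gets\C^{-1}\y$ and repeats the update $\z\gets\C^{-1}(\y+\hat\X\z-\hat\X_1\z)$ a total of $r-1$ times. The last line, which is the Lanczos method, needs only the vectors $\bS\g,\dots,\bS^{k+1}\g$. The whole run therefore costs $(k+1)(r-1)$ distributed products.

\begin{algorithm}[h]
\caption{\textsc{Lanczos on a Truncated Shifted Inverse}}\label{alg:main}
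\begin{algorithmic}[1]
\STATE Input: $\mu>0$, a lower estimate $\tilde\delta>0$ of $\hat\delta$, and $\epsilon,p\in(0,1)$
\STATE $\kappa\gets1+3\mu/\tilde\delta$, \quad $r\gets\lceil\log_2(4\kappa/\sqrt\epsilon)\rceil$, \quad $k\gets\lceil\sqrt{2\kappa}\,\log_2(24d^2/(p\sqrt\epsilon))\rceil$
\STATE $\lambda\gets\lambda_1(\hat\X_1)+2\mu$, \quad $\C\gets\lambda\I-\hat\X_1$, \quad $\g\gets$ a uniformly random unit vector
\STATE Let $\G=\C^{-1}(\hat\X-\hat\X_1)$ and $\bS=(\I+\G+\dots+\G^{r-1})\,\C^{-1}$
\STATE Return a unit vector $\w\in\mathrm{span}\{\g,\bS\g,\dots,\bS^k\g\}$ that maximizes $\w^\top\bS\w$
\end{algorithmic}
\end{algorithm}

We use the classical guarantee for the Lanczos method \cite{Saad,KW}. Its short proof is recalled in Appendix~\ref{app:lanczos}.

\begin{lemma}[Lanczos]\label{lem:lanczos}
Let $\gamma,q,\tau\in(0,1)$. Let $\bS$ be a symmetric matrix with leading eigenvector $\bu$, such that $\lambda_1(\bS)>0$ and $|\lambda_j(\bS)|\le\lambda_1(\bS)/(1+\gamma)$ for all $j\ge2$. If $k\ge\gamma^{-1/2}\log_2(4d^2/(q\tau))$, then with probability at least $1-q$ over $\g$, the vector $\w$ in line 5 satisfies $\sin(\w,\bu)\le\tau$.
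\end{lemma}

\subsection{The spectrum of the truncated inverse}

\begin{lemma}\label{lem:neumann}
Suppose that $\|\hat\X-\hat\X_1\|\le\mu$ and $\tilde\delta\le\hat\delta$. Then the matrix $\bS$ of Algorithm~\ref{alg:main} satisfies the assumptions of Lemma~\ref{lem:lanczos} with $\gamma=1/(2\kappa)$, and its leading eigenvector $\bu$ satisfies $\sin(\bu,\hat\bv_1)\le\sqrt\epsilon/2$.
\end{lemma}

\begin{proof}
Each term $\G^j\C^{-1}$ is a palindromic product of symmetric matrices, so $\bS$ is symmetric. Let $\M=\lambda\I-\hat\X$ and $s=\lambda-\hat\lambda_1$; by Weyl's inequality, $s\in[\mu,3\mu]$. The matrix $\B=s\M^{-1}$ has leading eigenvector $\hat\bv_1$ with eigenvalue $1$. Its other eigenvalues are positive and at most $s/(s+\hat\delta)\le1-1/\kappa$.

Since $\C^{-1}\M=\I-\G$, we have $\bS\M=\I-\G^r$. Since $\C\succeq2\mu\I$, we have $\|\G\|\le1/2$. Thus
\[
\|s\bS-\B\|=\|\G^r\B\|\le2^{-r}\le\frac{\sqrt\epsilon}{4\kappa}.
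\]
Lemma~\ref{lem:res}(a) with $\A=\B$ now gives $\sin(\bu,\hat\bv_1)\le\sqrt\epsilon/2$. Weyl's inequality gives $\lambda_1(s\bS)\ge1-\frac1{4\kappa}$, and $|\lambda_j(s\bS)|\le1-\frac3{4\kappa}$ for $j\ge2$. The ratio of these two bounds is at least $1+\frac1{2\kappa}$.
\end{proof}

\subsection{Combining the pieces}

\begin{theorem}\label{thm:multi}
Let $\epsilon,p\in(0,1)$ and $mn\ge64\delta^{-2}\ln(6/p)$. Run Algorithm~\ref{alg:main} with $\mu=4\sqrt{\ln(6/p)/n}$ and $\tilde\delta=\delta/2$. With probability at least $1-p$ its output satisfies $(\w^\top\hat\bv_1)^2\ge1-\epsilon$. The number of distributed matrix-vector products is
\[
O\left(\sqrt\kappa\,\ln\frac{d}{p\epsilon}\,\ln\frac{2\kappa}{\epsilon}\right),
\qquad\text{where}\quad\kappa=1+\frac{24\sqrt{\ln(6/p)}}{\delta\sqrt n}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:conc}, each of the bounds $\|\hat\X_1-\X\|\le\mu/2$ and $\|\hat\X-\X\|\le\mu/(2\sqrt m)$ fails with probability at most $p/3$. Suppose that both hold. Since $\mu/(2\sqrt m)\le\delta/4$, we get
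\begin{equation}\label{eq:event}
\|\hat\X-\hat\X_1\|\le\mu\qquad\text{and}\qquad\hat\delta\ge\delta/2,
\end{equation}
so Lemma~\ref{lem:neumann} applies. By Lemma~\ref{lem:lanczos} with $q=p/3$ and $\tau=\sqrt\epsilon/2$, with probability at least $1-p/3$ over $\g$,
\[
\sin(\w,\hat\bv_1)\le\sin(\w,\bu)+\sin(\bu,\hat\bv_1)\le\sqrt\epsilon .
\]
The cost is $(k+1)(r-1)$, which is of the stated order.
\end{proof}

\paragraph{Remark:} The algorithm of \cite{GSS} is given an estimate $\tilde\delta\in[\hat\delta/2,3\hat\delta/4]$. The same input serves here, since correctness needs only $\tilde\delta\le\hat\delta$ and the cost bound needs only $\tilde\delta=\Omega(\delta)$.

\appendix

\section{Proof Omitted from Section~\ref{sec:multi}}\label{app:lanczos}

For a fixed unit vector $\bu$ and a uniformly random unit vector $\g$,
\begin{equation}\label{eq:start}
\Pr\left(|\g^\top\bu|<q/\sqrt d\right)\le q.
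\end{equation}
Indeed, for $d\ge3$ the density of $\g^\top\bu$ is at most $\sqrt{d/(2\pi)}$, and for $d=2$ the probability is $\frac2\pi\arcsin(q/\sqrt2)$.

\begin{proof}[Proof of Lemma~\ref{lem:lanczos}]
By \eqref{eq:start} we may assume $|\g^\top\bu|\ge q/\sqrt d$. If $\gamma<d^{-2}$ then $k\ge d$, so the span contains $\bu$ and $\w=\pm\bu$. Otherwise, scale $\bS$ so that $\lambda_1(\bS)=1+\gamma$; its other eigenvalues then lie in $[-1,1]$. The Chebyshev polynomial $T_k$ satisfies $|T_k|\le1$ on $[-1,1]$, and
\[
T_k(1+\gamma)\ge\tfrac12(1+\sqrt\gamma)^k\ge\tfrac12\,2^{k\sqrt\gamma}\ge2d^2/(q\tau).
\]
So $\z=T_k(\bS)\g$ lies in the span and has $\sin(\z,\bu)\le\tau/(2d)$. With $\bP=\I-\bu\bu^\top$ and $\bL=(1+\gamma)\I-\bS$ we have $\gamma\bP\preceq\bL\preceq3\bP$. By the choice of $\w$,
\[
\gamma\sin^2(\w,\bu)\le\w^\top\bL\w\le\frac{\z^\top\bL\z}{\|\z\|^2}\le3\sin^2(\z,\bu)\le\frac{\tau^2}{d^2}\le\gamma\tau^2.\qedhere
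\]
\end{proof}

\section{The Original Shift-and-Invert Algorithm}\label{app:orig}

For comparison, we analyze the unmodified algorithm of \cite{GSS} directly. The argument condenses that of \cite{GH}, whose treatment of the shifts we follow.

The algorithm is given $\tilde\delta\in[\hat\delta/2,3\hat\delta/4]$. With $q=p/3$ it sets
\[
m_1=\left\lceil8\ln\tfrac{144d}{q^2}\right\rceil,\quad
m_2=\left\lceil\tfrac32\ln\tfrac{18d}{q^2\epsilon}\right\rceil,\quad
\tilde\epsilon=\min\left\{\tfrac1{16}(\tilde\delta/8)^{m_1+1},\ \tfrac\epsilon4(\tilde\delta/8)^{m_2+1}\right\}.
\]
It draws a random unit vector $\g$ and starts from $\lambda=1+\tilde\delta$. A \emph{solve} maps $\y$ to a vector within $\tilde\epsilon$ of $\M^{-1}\y$, where $\M=\lambda\I-\hat\X$. It uses conjugate gradients or Nesterov's method, preconditioned by $\C=(\lambda+\mu)\I-\hat\X_1$ with $\mu=4\sqrt{\ln(3d/p)/n}$. A \emph{stage} applies $m_1$ successive solves to $\g$, normalizes the result to $\w$, and applies one more solve to $\w$ to get $\w'$. It then sets $\Delta=1/(2(\w^\top\w'-\tilde\epsilon))$ and lowers $\lambda$ by $\Delta/2$. After the first stage with $\Delta\le\tilde\delta$, the algorithm applies $m_2$ solves to $\g$ and returns the normalized result.

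\begin{theorem}\label{thm:orig}
Let $mn\ge64\delta^{-2}\ln(6/p)$. With probability at least $1-p$, this algorithm runs $J=O(\ln(2/\delta))$ stages, returns $\w_f$ with $(\w_f^\top\hat\bv_1)^2\ge1-\epsilon$, and uses $O((\sqrt\rho+J)\,\Lambda^2\ln(2/\delta))$ distributed products.
\end{theorem}

\begin{proof}
This $\mu$ is at least that of Theorem~\ref{thm:multi}. So, with probability at least $1-p$, both \eqref{eq:event} and $|\g^\top\hat\bv_1|\ge a:=q/\sqrt d$ hold. Let $s=\lambda-\hat\lambda_1$, which starts in $[\tilde\delta,2]$, and let $\B=s\M^{-1}$. While $0<s\le2$ we have $\|\B\|=1$, so the result $\y_t$ of $t$ solves satisfies $\|s^t\y_t-\B^t\g\|\le\tilde\epsilon\sum_{j=1}^ts^j\le2^{t+1}\tilde\epsilon$. As $\|\B^t\g\|\ge a$, the normalizations of $\y_t$ and $\B^t\g$ differ by at most $2^{t+2}\tilde\epsilon/a$. Since $4^{-m_1},4^{-m_2}\le a$, this is at most $1/32$ for $t=m_1$ and at most $\epsilon/8$ for $t=m_2$.

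\emph{The shifts.} Let $c_j=\g^\top\B^j\g$. By Cauchy--Schwarz the ratios $c_{j+1}/c_j$ are nondecreasing. So for $t=m_1$ the Rayleigh quotient of $\B$ at $\B^t\g$ is $c_{2t+1}/c_{2t}\ge c_{2t}^{1/(2t)}\ge a^{1/t}\ge15/16$. Hence $\w^\top\B\w\in[7/8,1]$ and $s(\w^\top\w'-\tilde\epsilon)\in[1/2,1]$, that is, $\Delta\in[s/2,s]$. Each stage thus multiplies $s$ by a factor in $[1/2,3/4]$. By the stopping rule, every stage starts with $s\ge\tilde\delta/2$ and the final $s$ lies in $[\tilde\delta/4,3\tilde\delta/2]$. In particular $J=O(\ln(2s_0/\tilde\delta))$, where $s_0$ is the initial value of $s$.

\emph{The output.} At the final shift $\lambda_2(\B)=s/(s+\hat\delta)\le9/17\le e^{-1/3}$. Therefore $\sin(\w_f,\hat\bv_1)\le e^{-m_2/3}/a+\epsilon/8\le\sqrt\epsilon$.

\emph{The cost.} We have $\M\preceq\C\preceq K\M$ with $K=1+2\mu/s$. After $j$ steps from zero, either solver has relative error at most $2e^{-j/(2\sqrt K)}$ in the norm defined by $\M$ \cite{Nesterov}. Its Euclidean error is then at most $2e^{-j/(2\sqrt K)}\|\y\|/s$. Every right-hand side has $\|\y\|/s\le1/\tilde\epsilon$, because $\|\y_t\|\le2s^{-t}$ and $s\ge\tilde\delta/4$. So a solve costs $O(\sqrt K\ln(1/\tilde\epsilon))=O(\sqrt K\Lambda\ln(2/\delta))$ products. There are $O(\Lambda)$ solves per shift. Since $s$ decreases geometrically, the values of $\sqrt K$ over all shifts sum to $O(J+\sqrt\rho)$.
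\end{proof}

This gives the $\tilde O(\sqrt\rho)$ bound for the unmodified algorithm, and gives \eqref{eq:old2} itself whenever $J=O(\sqrt\rho)$. We do not remove the term $J$ for the starting shift $1+\tilde\delta$. (The number of stages appears in \cite[Lemma 5]{GSS}, but not in the final count there.) The term disappears if the search starts from $\min\{1,\lambda_1(\hat\X_1)+\mu\}+\tilde\delta$, which costs no communication. Then $\tilde\delta\le s_0\le\min\{2,2\mu+\tilde\delta\}$, the same proof applies, and $J=O(\ln(2\rho))$.

\end{document}
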